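# A Note on the Differentiability of Dual Solutions of Variational Problems with Linear Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a convex $C^2$ integrand $f$ of linear growth, the bound $D^2f(P)\le M(1+|P|)^{-1}$ is known to imply that the solution $\sigma$ of the dual problem lies in $W^1_{2,loc}$. We show that this theorem is optimal for maps $\mathbb R^n\supset\Omega\to\mathbb R^N$ with $n\ge2$ and $N\ge6$, even if $f$ is smooth and $D^2f>0$. It fails if $M$ is replaced by any unbounded non-decreasing function of $|P|$, and its conclusion cannot be improved to $W^1_{r,loc}$ for any $r>2$. Scalar problems behave differently. If $N=1$ and $D^2f(P)\le M(1+|P|)^{-\kappa}$ with $0<\kappa\le1/2$, then $\sigma\in W^1_{r,loc}$ for $r=1/(1-\kappa)$, and this exponent is sharp for $n\ge2$. Thus the scalar threshold for $W^1_2$-regularity is $\kappa=1/2$.

AMS Subject Classification: 49N15, 49N60
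Key words: linear growth, duality, stress tensor, regularity, counterexamples

## 1 Introduction

Let $f$ be convex and of linear growth, and consider

$$(\mathcal P)\qquad J(u)=\int_\Omega f(\nabla u)\,dx\to\min\quad\text{in }u_0+\mathring W^1_1(\Omega;\mathbb R^N).$$

Minimizing sequences may concentrate, so the infimum need not be attained. There is, however, always a maximizer $\sigma$ of

$$(\mathcal P^*)\qquad R(\tau)=\int_\Omega\big(\tau:\nabla u_0-f^*(\tau)\big)\,dx\to\max\quad\text{among }\tau\in L^\infty(\Omega;\mathbb R^{nN}),\ \operatorname{div}\tau=0,$$

where $f^*$ is the conjugate function. The basic regularity theorem for $\sigma$ goes back to Seregin [Se], see also Bildhauer and Fuchs [BF]. If

$$0\le D^2f(P)(Z,Z)\le\frac{M}{1+|P|}\,|Z|^2,\tag{1.1}$$

then

$$\sigma\in W^1_{2,loc}(\Omega;\mathbb R^{nN}).\tag{1.2}$$

No positive lower bound for $D^2f$ is needed. This makes (1.2) the starting point of Bildhauer's treatment of degenerate problems in [Bi], where the corresponding estimate is the only use made of the upper bound (see (2.4) and Remark 2.3 there). The duality relation proved in [Bi] has since been established in much greater generality by Beck and Schmidt [BS]. It remains to ask whether (1.1) is the right hypothesis for (1.2), and whether (1.2) is the best conclusion.

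The recent counterexamples of De Filippis [DF] and Gmeineder [Gm] concern the lower bound for $D^2f$ and the regularity of $u$. Their integrands satisfy (1.1). Weaker upper bounds are admitted by Beck, Gmeineder and Schäffner [BGS], who prove regularity of $u$ under a compensating lower bound. We know of no earlier result on the necessity of (1.1). We prove the following.

*a) Let $n\ge2$, $N\ge6$. Then (1.2) may fail if $M$ in (1.1) is replaced by $M\omega(|P|)$, where $\omega\ge1$ is any unbounded non-decreasing function.*

*b) Let $n\ge2$, $N\ge6$. Under (1.1) itself, $\sigma$ need not belong to $W^1_{r,loc}$ for any $r>2$.*

*c) Let $N=1$. Then (1.2) already follows from $0\le D^2f(P)\le M(1+|P|)^{-1/2}$. For $n\ge2$ the exponent $1/2$ cannot be lowered.*

Statements a) and b) are contained in Theorem 3.1. Statement c) follows from Theorems 4.1 and 4.2, which also give the exact Sobolev exponent below the threshold. Our integrands are not radial, and we leave the cases $2\le N\le5$ open.

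In the examples we first choose the map and its stress and then construct the integrand. This strategy is due to Šverák and Yan [SY], see also Mooney and Savin [MS]. It is used in [Ga] to show that $W^2_2$-regularity is optimal for uniformly convex integrands of quadratic growth, which is the closest result to b) known to us. The scalar example has separated variables, like those of Giaquinta [Gi], Marcellini [Ma] and Gmeineder [Gm]. The positive result uses the classical device of testing with a nonlinear function of one partial derivative, compare [Ma].

## 2 Preliminaries

Throughout, $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain and $u_0\in W^1_1(\Omega;\mathbb R^N)$. Inequalities for Hessians are meant in the sense of quadratic forms.

**ASSUMPTION 2.1** *The function $f\in C^2(\mathbb R^{nN})$ is convex, $\nabla f$ is bounded, and $f(P)\ge c_0|P|-c_1$ with $c_0>0$.*

We call $f$ *regular* if in addition $f\in C^\infty$, $D^2f>0$ everywhere, $f(0)=0$ and $\nabla f(0)=0$. A regular integrand satisfies all hypotheses of [Bi], except possibly the upper bound for $D^2f$. Any smooth Lipschitz function with positive definite Hessian becomes regular when its tangent plane at $0$ is subtracted. This changes $\nabla f$ only by a constant.

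By [ET], a maximizer $\sigma$ exists and $R(\sigma)=\inf J$. Hence every admissible $u$ satisfies

$$J(u)-\inf J=\int_\Omega\big(f(\nabla u)+f^*(\sigma)-\sigma:\nabla u\big)\,dx,\tag{2.1}$$

with a non-negative integrand. In particular, if $u\in W^1_1$ and $\operatorname{div}\nabla f(\nabla u)=0$, then $u$ solves $(\mathcal P)$ for $u_0=u$, and $\sigma=\nabla f(\nabla u)$ is the unique dual solution.

**REMARK 2.2** *Let $g_k\in C_0^\infty(\mathbb R^{nN})$. If the numbers $\delta_k>0$ are small enough, then $g=\sum\delta_kg_k$ converges uniformly with all derivatives, and*

$$|\nabla g|\le1,\qquad|D^2g(P)|\le(1+|P|)^{-1}.\tag{2.2}$$

*This smallness is always understood when we form such a series.*

Let $\theta$ be the smooth convex function with $\theta=0$ on $(-\infty,0]$ and $\theta''(s)=e^{-1/s}$ for $s>0$. In the next two lemmas $C\subset\mathbb R^d$, $d=nN$, is a non-empty closed convex set such that, for some linear function $\lambda$,

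$$1+|P|\le\lambda(P)\quad\text{on }C.\tag{2.3}$$

**LEMMA 2.3** *There is a smooth convex function $\Gamma\ge0$ satisfying (2.2) such that $\Gamma=0$ on $C$ and $D^2\Gamma>0$ outside $C$.*

**Proof.** Let $\mathcal W$ be the convex cone of all $W\in\mathbb R^{1+d}$ with $W\cdot(1,P)\le0$ for every $P\in C$. By (2.3) it has interior points. Choose a smooth $\mu\ge0$ with $\{\mu>0\}=B_1\cap\operatorname{int}\mathcal W$, and put

$$\Gamma(P)=\int(W\cdot Y)_+\,\mu(W)\,dW,\qquad Y=(1,P).$$

This function is convex and Lipschitz, and it vanishes on $C$. Rotating the variable $W$ so that $Y$ becomes a coordinate direction shows that $\Gamma$ is smooth. Moreover,

$$D^2\Gamma(P)(Z,Z)=\frac1{|Y|}\int_{Y^\perp}\big(W\cdot(0,Z)\big)^2\mu(W)\,d\mathcal H^d(W).$$

If $P\notin C$, separation gives $W\in\mathcal W$ with $W\cdot Y>0$, whereas $(-1,0)\in\mathcal W$ has negative product with $Y$. Hence $Y^\perp$ meets $\{\mu>0\}$. Since $(0,Z)$ is not parallel to $Y$ for $Z\ne0$, we obtain $D^2\Gamma(P)>0$. Multiplication by a small constant gives (2.2). ■

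**LEMMA 2.4** *Let $S\subset C$ be closed. Let $f_0$ be smooth and convex, with $D^2f_0>0$ on $S$ and outside $C$. Then there is a smooth $g$ satisfying (2.2) and vanishing near $S$ such that $D^2(f_0+g)>0$ everywhere.*

**Proof.** The set $\Sigma=\{\det D^2f_0=0\}$ is closed and contained in $C\setminus S$. Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ near $\Sigma$, equal to $0$ near $S$, and supported in $\{1+|P|\le2\lambda(P)\}$. The functions

$$q_k(P)=\theta\big(k+\sqrt{1+|P|^2}-3\lambda(P)\big),\qquad k\ge1,$$

are convex, and at any given point $D^2q_k>0$ for large $k$.

Each $\chi q_k$ has compact support. Its Hessian is non-negative outside the compact set $\operatorname{spt}\nabla\chi\cap\operatorname{spt}q_k$, which does not meet $\Sigma$. Thus $2^{-k-1}f_0+\delta_k\chi q_k$ is convex for small $\delta_k$. With $g=\sum\delta_k\chi q_k$ we have $D^2(f_0+g)\ge\frac12D^2f_0>0$ outside $\Sigma$, and $D^2(f_0+g)\ge\sum\delta_kD^2q_k>0$ on $\Sigma$. ■

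## 3 Main Theorem

**THEOREM 3.1** *Let $n\ge2$, $N\ge6$ and $\Omega=(-1,1)^n$. Let $\omega,\gamma:[0,\infty)\to[1,\infty)$ be non-decreasing, and suppose that at least one of them is unbounded. Then there are a regular integrand $f$ with*

$$D^2f(P)\le M\,\frac{\omega(|P|)}{1+|P|}\tag{3.1}$$

*and a map $u\in W^1_1\cap C^0(\overline\Omega;\mathbb R^N)$, smooth for $x_1\ne0$, which solves $(\mathcal P)$ for $u_0=u$. The dual solution $\sigma=\nabla f(\nabla u)$ is continuous, but*

$$\int_{B_\varrho\cap\{x_1\ne0\}}|\nabla\sigma|^2\,\gamma(|\nabla\sigma|)\,dx=\infty\quad\text{for all }0<\varrho<1.\tag{3.2}$$

The choice $\gamma\equiv1$ gives a). The choice $\omega\equiv1$, $\gamma(r)=\log(e+r)$ gives b).

We first treat $n=2$, $N=6$. Write $x=(t,y)$ and $u=(v,z,w)\in\mathbb R^3\times\mathbb R\times\mathbb C$, and accordingly

$$P=(X,p,Q)\in\mathbb R^{3\times2}\times\mathbb R^2\times\mathbb C^2,\qquad P'=(X,p),\qquad u'=(v,z).$$

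Directions are split in the same way, $Z=(Z',Z_Q)$. Columns carry the subscripts $t,y$, and rows carry superscripts. We fix

$$v(x)=(t^2/2,\ ty,\ y^2/2),\qquad\xi(P')=(\xi_t,\xi_y)=(X^1_t,X^3_y),$$

so that $\xi(\nabla u'(x))=x$.

The three parts of $u$ have different tasks. Through $v$, the integrand can read the position $x$ from the gradient. The function $z$ has a large gradient on thin strips, except on a short piece of each strip where (3.1) permits a much larger Hessian. The function $w$ oscillates across these strips, and its stress has a large derivative on the short pieces. Small errors in the Euler equation are removed by the following proposition.

**PROPOSITION 3.2** *Let $\tilde u=(v,\tilde z)$ with $\tilde z$ smooth on $\{t\ne0\}$. Let $E\subset\mathbb R\setminus\{0\}$ be compact, and let $r\in C^\infty(\mathbb R^2;\mathbb R^4)$ be supported in $E\times\mathbb R$. Then there is a smooth function $g(P')$, supported in $\{\xi_t\in E\}$, with*

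$$\operatorname{div}\nabla g(\nabla\tilde u)=r.$$

*For each $\varrho\ge1$ we have $\|g\|_{C^2(B_\varrho)}\le c\|r\|_{C^4(E\times[-\varrho,\varrho])}$, where $c$ depends only on $\varrho$ and on a bound for $\|\tilde u\|_{C^6(E\times[-\varrho,\varrho])}$.*

**Proof.** Let $\mathcal I$ denote integration in the second variable from $0$ to $y$. The field $\tau_0$ with columns $(0,\mathcal Ir)$ has divergence $r$. Put $e_k=-\tau_0:\partial_k\nabla\tilde u$ for $k=t,y$. Define $\pi$ by $\pi^3=\pi^4=0$ and

$$\pi^2_t=e_y,\qquad\pi^2_y=-\mathcal I\partial_t\pi^2_t,\qquad\pi^1_t=e_t-\pi^2_y,\qquad\pi^1_y=-\mathcal I\partial_t\pi^1_t.$$

Then $\operatorname{div}\pi=0$, and

$$\pi:\partial_t\nabla\tilde u=\pi^1_t+\pi^2_y=e_t,\qquad\pi:\partial_y\nabla\tilde u=\pi^2_t=e_y.$$

So $\tau=\tau_0+\pi$ is supported in $E\times\mathbb R$ and satisfies $\operatorname{div}\tau=r$ and $\tau:\partial_k\nabla\tilde u=0$. By the last identity,

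$$g(P')=\tau(\xi):\big(P'-\nabla\tilde u(\xi)\big),\qquad\xi=\xi(P'),$$

has gradient $\tau(x)$ at $P'=\nabla\tilde u(x)$. The estimate is read off from the formulas. ■

**Proof of Theorem 3.1.**

*Step 1. The function $z$.* Choose a smooth non-decreasing $\omega_0\ge1$ with $\omega_0(2r)\le\omega(r)$, unbounded if $\omega$ is unbounded. Put $m(r)=r\omega_0(r)$. For $j\ge1$ let $T_j=2^{-j}$, and choose $V_j\ge4j2^j$ so large that

$$\omega_0(V_j)\,\gamma\big(V_j/(8j)\big)\ge j2^j.\tag{3.3}$$

Set $\ell_j=m(j)/m(V_j)\le T_j/4$. Let $I_j$ be the open interval with centre $1.7\,T_j$ and length $T_j/(10V_j)$. We choose smooth functions as follows.

- $U_0(t)$, defined for $t\ne0$, is even and non-increasing in $|t|$. It equals $j$ for $T_j\le|t|\le1.9\,T_j$, and it equals $1$ for $|t|\ge1/2$.
- $\eta_j(t)\in[0,1]$ equals $1$ on $I_j$ and is supported in the concentric interval of twice the length.
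- $\zeta_j(y)\in[0,1]$ equals $1$ for $|y|\le\ell_j$ and $0$ for $|y|\ge2\ell_j$.
- $k_j\in C_0^\infty(I_j)$ satisfies $|k_j|\le1$ and $\int k_j=0$, and it equals $1$ on an open set $O_j$ with $|O_j|\ge|I_j|/3$.

By letting $k_j$ oscillate rapidly we also achieve $V_j\sup|\zeta_j'|\,\sup_t|\int_0^tk_j|\le1$. Define $z$ by $z(0,y)=0$ and

$$\partial_tz=U_0(t)+\sum_j(V_j-j)\big(\eta_j(t)-\zeta_j(y)k_j(t)\big).$$

Then $z$ is continuous, and it is smooth for $t\ne0$. It is affine on each of the strips $T_j\le\pm t\le1.6\,T_j$. Since $\sum V_j|I_j|<\infty$, we have

$$\partial_tz\ge U_0\ge1,\qquad|\partial_yz|\le1,\qquad\int_{-1}^1\sup_y\partial_tz\,dt<\infty.\tag{3.4}$$

For $t\in O_j$,

$$\partial_tz=a_j(y):=V_j-(V_j-j)\zeta_j(y).\tag{3.5}$$

The set

$$C=\{|X|\le2,\ |p_y|\le1,\ p_t\ge1,\ |Q|\le2p_t\}$$

satisfies (2.3). It contains $\nabla u(x)$ for $x\in\overline\Omega$, $t\neq0$, provided that $|\nabla w|\le2\partial_tz$. Let $\Gamma$ be given by Lemma 2.3.

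*Step 2. An integrand for $u'$.* Fix $T=T_j$ and a sign $\pm$. We construct a smooth convex function $\varphi(P')$ with the following properties.

i) The field $\nabla\varphi(\nabla u')$ vanishes near $\Omega\cap\{t=0\}$ and is divergence free in $\Omega$.

ii) $D^2\varphi(\nabla u'(x))>0$ for $x\in\overline\Omega$ with $\pm t\ge1.5\,T$.

iii) $\varphi(P')=0$ if $|X|\le3$, $|p_y|\le2$ and $p_t$ is sufficiently large.

Let $\varepsilon\in\{T/30,T/20,T/10\}$, $\mu\in\{0,1\}$ and $\nu\in\{1,2\}$. Put $e=(\varepsilon,1)$, and define $b\in\mathbb R^3$ and a linear function $L$ by

$$b\cdot v(x)=\pm(t-\varepsilon y)\big(y+\mu(t-\varepsilon y)\big),\qquad L(X,p)=b\cdot Xe-\nu\,p\cdot e.$$

These twelve functions $L$ have no common zero other than $0$. Indeed, at a common zero, varying $\nu$ and $\varepsilon$ gives $p=0$. For fixed $\varepsilon$ the two vectors $b$ span $v(e)^\perp$, so $Xe$ is parallel to $v(e)$. This means

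$$X^2\cdot e=2\varepsilon\,X^3\cdot e,\qquad2X^1\cdot e=\varepsilon\,X^2\cdot e.$$

Both equations have degree at most two in $\varepsilon$ and hold for three values. Comparing coefficients gives $X=0$.

Let $\Phi=\sum_L\theta(L-1.3\,T)$ and $\tilde u=(v,z/\Lambda)$, where $\Lambda$ is large. We have

$$L(\nabla\tilde u)=\pm(t-\varepsilon y)-\frac\nu\Lambda\,\partial_ez,$$

and therefore

$$\operatorname{div}\nabla\Phi(\nabla\tilde u)=-\frac1\Lambda\sum_L\nu\,\theta''\big(L(\nabla\tilde u)-1.3\,T\big)\,\partial_e^2z\;(b,-\nu).\tag{3.6}$$

Since $\partial_ez\ge-1$, the field $\nabla\Phi(\nabla\tilde u)$ vanishes on $\Omega\cap\{\pm t\le1.1\,T\}$ for large $\Lambda$. The right-hand side of (3.6) vanishes for $T\le\pm t\le1.6\,T$, because $z$ is affine there. Hence (3.6) agrees in $\Omega$ with a smooth function $-r$ that is supported in $\{1.6\,T\le\pm t\le2\}$ and is $O(1/\Lambda)$ in $C^4_{loc}$. Proposition 3.2 provides a corresponding function $g$, which is $O(1/\Lambda)$ in $C^2_{loc}$.

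On the compact set $K_0=\{(\nabla v(x),0):x\in\overline\Omega,\ \pm t\ge1.5\,T\}$ every $L$ exceeds $1.3\,T$. Thus $D^2\Phi>0$ on $K_0$. Choose $\alpha\in C_0^\infty(\{D^2\Phi>0\})$ with $\alpha=1$ near $K_0$. For large $\Lambda$, the function $\Phi+\alpha g$ is convex and has positive definite Hessian on $\operatorname{spt}\alpha$. Moreover, $\alpha=1$ near $\nabla\tilde u(x)$ whenever $x\in\overline\Omega$ and $\pm t\ge1.5\,T$. So $\varphi(X,p)=(\Phi+\alpha g)(X,p/\Lambda)$ satisfies i)–iii).

Enumerate these functions, for all $j$ and both signs, as $\varphi_1,\varphi_2,\dots$, and regard them as functions of $P$. By iii), $C\cap\operatorname{spt}\varphi_i$ is compact. If $\chi_i\in C_0^\infty$ equals $1$ near this set, then $\chi_i\varphi_i=\varphi_i$ on an open neighbourhood of $C$. On the remaining compact part of $\operatorname{spt}\chi_i$ we have $D^2\Gamma>0$. Hence $2^{-i-1}\Gamma+\delta_i\chi_i\varphi_i$ is convex for small $\delta_i$. Put

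$$f_1=\Gamma+\sum_i\delta_i\chi_i\varphi_i,\qquad\mathcal O=\bigcup_i\{P':D^2\varphi_i(P')>0\}.$$

By ii), the open set $\mathcal O$ contains $\nabla u'(\overline\Omega\setminus\{t=0\})$. We have $D^2f_1\ge\frac12D^2\Gamma$ everywhere, and $D^2f_1\ge\delta_iD^2\varphi_i$ near $C$ for each $i$. Consequently there are constants $c_K>0$ with

$$\begin{aligned}D^2f_1(Z,Z)&\ge c_K|Z'|^2&&\text{on each compact }K\subset\mathcal O\times\mathbb C^2,\\D^2f_1(Z,Z)&\ge c_K|Z|^2&&\text{on each compact }K\text{ disjoint from }C.\end{aligned}\tag{3.7}$$

For any $w$ with $|\nabla w|\le2\partial_tz$,

$$\nabla f_1(\nabla u)=\Big(\sum_i\delta_i\nabla\varphi_i(\nabla u'),\,0\Big).\tag{3.8}$$

By i), this is a uniform limit of smooth divergence free fields in $\Omega$.

*Step 3. The oscillation and its stress.* Fix $j$ and write $a=a_j$. For $|y|\le2$ put

$$H(y)=\int_y^3\frac{d\tilde y}{m(a(\tilde y))},\qquad s=\frac1{aH}.$$

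Then $(sa)'=s^2a/\omega_0(a)>0$. For $|y|\le\ell_j$ we have $a=j$ and $H\le4/m(V_j)+4\ell_j/m(j)=8/m(V_j)$, so

$$s\ge\frac{m(V_j)}{8j}\quad\text{for }|y|\le\ell_j.\tag{3.9}$$

Consider the real symmetric matrix

$$B(y)=\frac{(s',s)\otimes(s',s)}{(sa)'}+\epsilon\,(-a',a)\otimes(-a',a),\qquad\epsilon>0.$$

It is positive definite, since the two vectors have determinant $(sa)'\ne0$. For a small fixed $\epsilon$,

$$B\begin{pmatrix}a\\a'\end{pmatrix}=\begin{pmatrix}s'\\s\end{pmatrix},\qquad B_{22}\le\frac{2\omega_0(a)}a.\tag{3.10}$$

Choose $\psi\in C_0^\infty(O_j)$ with $0\le\psi\le1$ and $\psi=1$ on an open set $O_j'$ of measure at least $|I_j|/4$. For $0<h\le1$ define

$$w_j=-ih\,\psi(t)a(y)e^{it/h},\qquad\tau_j=(\partial_y,-\partial_t)\big(h^2\psi(t)s(y)e^{it/h}\big).$$

The field $\tau_j$ is divergence free, and its second component satisfies

$$|\partial_t(\tau_j)_y|=s(y)\quad\text{for }t\in O_j',\tag{3.11}$$

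whatever the value of $h$. In the next step we realize $\tau_j$ as the stress of $w_j$.

Let $\langle\cdot,\cdot\rangle$ be the real scalar product of $\mathbb C^2$. We rescale gradients and stresses by

$$\hat Q=(Q_t,\ iQ_y/h),\qquad\check\tau=(\tau_t/h^2,\ i\tau_y/h),$$

so that $\langle\tau,Q\rangle=h^2\langle\check\tau,\hat Q\rangle$. Direct computation gives

$$q:=\widehat{\nabla w_j}=e^{it/h}\big((\psi-ih\psi')a,\ \psi a'\big),\qquad\check\tau_j=e^{it/h}\big(\psi s',\ (\psi-ih\psi')s\big).$$

By (3.10),

$$\check\tau_j=Bq+he^{it/h}b_j,\qquad b_j(x):=i\psi'\,\big(aB_{11},\ aB_{21}-s\big).\tag{3.12}$$

Note that $b_j$ does not depend on $h$, and that $q$ is bounded uniformly in $h$.

*Step 4. An integrand for the oscillation.* In this step all constants and cut-off functions are independent of $h$. They may depend on $j$ and on $f_1$.

Fix $r_0>\sup_{x,h}\langle Bq,q\rangle$. Choose a smooth function $\Psi$ on $[0,\infty)$ with

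$$\Psi(r)=r/2\ \text{ for }r\le r_0,\qquad-\Psi'/4\le r\Psi''\le0,\qquad\Psi'(r)=c\,r^{-1/4}\ \text{ for large }r.$$

Put $G(y,\hat Q)=\Psi(\langle B(y)\hat Q,\hat Q\rangle)$ and $\rho=1+|\hat Q|$. The Cauchy–Schwarz inequality gives $\Psi'B\le D^2_{\hat Q}G\le2\Psi'B$. Hence

$$\begin{gathered}c^{-1}\rho^{-1/2}\le D^2_{\hat Q}G\le B,\qquad|D_{\hat Q}G|+|\partial_yD_{\hat Q}G|\le c\rho^{1/2},\\|G|+|\partial_yG|+|\partial_y^2G|\le c\rho^{3/2}.\end{gathered}\tag{3.13}$$

Choose $\alpha\in C_0^\infty(\mathcal O)$ with $0\le\alpha\le1$ and $\alpha=1$ near $\nabla u'(\operatorname{spt}\psi\times[-1,1])$. By (3.5) we may require that

$$\xi_t\in O_j,\quad|\xi_y|<2,\quad|X|<3,\quad|p_y|<2,\quad\tfrac12a(\xi_y)<p_t<2a(\xi_y)\qquad\text{on }\operatorname{spt}\alpha.\tag{3.14}$$

Let $\chi\in C_0^\infty(\mathbb C^2)$ equal $1$ on a ball containing all values of $q$ in its interior. Define

$$g_1(P)=h^2\alpha^2\,G(\xi_y,\hat Q),\qquad g_2(P)=h^3\alpha^2\chi(\hat Q)\,\big\langle e^{i\xi_t/h}b_j(\xi),\ \hat Q-q(\xi)\big\rangle.$$

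We evaluate the gradient of $g_1+g_2$ at $(\nabla u',\nabla w_j)(x)$, $x\in\Omega$. It vanishes if $t\notin\operatorname{spt}\psi$. Otherwise $\alpha=\chi=1$ and $G=\frac12\langle B\hat Q,\hat Q\rangle$ near this point. By (3.12), in both cases the $Q$-part of the gradient is $\tau_j(x)$, and the $P'$-part is

$$d(x)=\sum_{k=t,y}\Big(\frac{h^2}2\langle(\partial_kB)q,q\rangle-h^3\langle e^{it/h}b_j,\partial_kq\rangle\Big)\nabla\xi_k.$$

The factors $e^{it/h}$ cancel in these scalar products. Therefore $d/h^2$ is a polynomial in $h$ whose coefficients are smooth and vanish for $t\notin\operatorname{spt}\psi$.

Apply Proposition 3.2 with $\tilde u=u'$, $E=\operatorname{spt}\psi$ and $r=-\operatorname{div}d$, cut off in $y$ outside $[-1,1]$. Let $g_3(P')$ be the resulting function multiplied by $\alpha^2$. Then $\|g_3\|_{C^2}\le ch^2$. For $g=g_1+g_2+g_3$, the field $\nabla g(\nabla u',\nabla w_j)$ is divergence free in $\Omega$ and has $Q$-part $\tau_j$.

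Next we estimate $g$ on the compact set $K=\{P'\in\operatorname{spt}\alpha,\ |Q|\le4p_t\}$, where $\rho\le c/h$. Write $\hat Z$ for the rescaled $Z_Q$. By (3.13),

$$\big|D^2g_1(Z,Z)-h^2\alpha^2D^2_{\hat Q}G(\hat Z,\hat Z)\big|\le ch^2\big(\alpha\rho^{1/2}|Z'||\hat Z|+\rho^{3/2}|Z'|^2\big).$$

The function $g_2$ is supported where $\rho\le c$, and each $P'$-derivative costs at most a factor $c/h$. So

$$|D^2g_2(Z,Z)|\le c\big(h^3\alpha^2|\hat Z|^2+h|Z'|^2\big).$$

For small $h$, the positive term $c^{-1}h^2\alpha^2\rho^{-1/2}|\hat Z|^2$ from (3.13) absorbs the term $ch^3\alpha^2|\hat Z|^2$. By Young's inequality it also absorbs the mixed term, at the price of $ch^2\rho^{3/2}|Z'|^2\le ch^{1/2}|Z'|^2$. For the upper bound we use $|\hat Z|\le|Z|/h$ and $h^2\langle B\hat Z,\hat Z\rangle\le(B_{22}+ch)|Z|^2$. Altogether, on $K$,

$$-ch^{1/2}|Z'|^2\le D^2g(Z,Z)\le\big(B_{22}(\xi_y)+ch^{1/2}\big)|Z|^2,\qquad|g|+|\nabla g|\le ch^{1/2}.\tag{3.15}$$

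Let $\beta(P)=\beta_0(|Q|/p_t)$, where $\beta_0$ is smooth with values in $[0,1]$, equals $1$ on $[0,3]$ and vanishes on $[4,\infty)$. Then $g^{(j)}=\beta g$ is smooth and supported in $K$. The derivatives of $\beta$ contribute $O(h^{1/2})$ to its Hessian. They do so only on the compact set $K\cap\{|Q|\ge3p_t\}$, which is disjoint from $C$.

By (3.7), (3.10) and (3.15) we can now fix $h=h_j$ so small that on $K$

$$-\tfrac12D^2f_1\le D^2g^{(j)}\le\frac{3\omega_0(a(\xi_y))}{a(\xi_y)}\le48\,\frac{\omega(|P|)}{1+|P|}.\tag{3.16}$$

The last inequality holds because (3.14) gives $a/2\le|P|$ and $1+|P|\le16a$. Decreasing $h_j$, we also have

$$|\nabla g^{(j)}|\le2^{-j},\qquad|w_j|+|\partial_yw_j|\le2^{-j},\qquad|\nabla w_j|\le2\partial_tz.\tag{3.17}$$

Put $w=\sum w_j$ and $f_2=f_1+\sum g^{(j)}$. By (3.4) and (3.17), $u=(v,z,w)$ belongs to $W^1_1\cap C^0(\overline\Omega;\mathbb R^6)$. The set $S=\nabla u(\overline\Omega\setminus\{t=0\})$ lies in $C$, and it is closed because $U_0\to\infty$ as $t\to0$.

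By (3.14), the supports of the $g^{(j)}$ are pairwise disjoint and locally finite. Thus $f_2$ is smooth and Lipschitz, it satisfies (3.1), and $D^2f_2\ge\frac12D^2f_1$. In particular (3.7) holds for $f_2$. By (3.8) and (3.17), $\nabla f_2(\nabla u)$ is a uniform limit of smooth divergence free fields. Its $Q$-part is $\sum\tau_j$.

*Step 5. Strict convexity and conclusion.* Choose $\alpha_k\in C_0^\infty(\mathcal O\cap\{\xi_t\ne0,\ p_t>0\})$ such that the sets $\{\alpha_k\ne0\}$ cover $\nabla u'(\overline\Omega\setminus\{t=0\})$. The functions

$$E_k(P)=\beta(P)\,\alpha_k(P')^2\,|Q-\nabla w(\xi)|^2$$

belong to $C_0^\infty$, and their gradients vanish on $S$. Where $|Q|<3p_t$, Young's inequality gives

$$D^2E_k(Z,Z)\ge\alpha_k^2|Z_Q|^2-c_k|Z'|^2.$$

The rest of $\operatorname{spt}E_k$ is compact and disjoint from $C$. By (3.7), for small $\delta_k$ the Hessian of $2^{-k-1}f_2+\delta_kE_k$ is non-negative everywhere and at least $\delta_k\alpha_k^2|Z_Q|^2$ on $C$. Hence $f_3=f_2+\sum\delta_kE_k$ is convex, with $D^2f_3>0$ on $S$ and outside $C$.

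Apply Lemma 2.4 to $f_3$ and subtract the tangent plane at $0$. We obtain a regular integrand $f$ satisfying (3.1), for which

$$\sigma=\nabla f(\nabla u)=\nabla f_2(\nabla u)+\text{const}$$

is continuous and divergence free. By Section 2, $u$ solves $(\mathcal P)$ and $\sigma$ solves $(\mathcal P^*)$.

On $A_j=O_j'\times(-\ell_j,\ell_j)$, (3.9) and (3.11) give $|\nabla\sigma|\ge m(V_j)/(8j)\ge V_j/(8j)$. Using $m(j)\ge j$ and (3.3), we find

$$\int_{A_j}|\nabla\sigma|^2\gamma(|\nabla\sigma|)\,dx\ge\frac{2^{-j}}{40V_j}\cdot\frac{2m(j)}{m(V_j)}\cdot\frac{m(V_j)^2}{64j^2}\,\gamma\Big(\frac{V_j}{8j}\Big)\ge\frac1{1280}.$$

The sets $A_j$ are disjoint and shrink to the origin, which proves (3.2).

For general $n\ge2$, $N\ge6$, let $u$ be independent of $x_3,\dots,x_n$, and let its additional components vanish. The additional entries of $P$ are appended to $Q$. They enter the definitions of $C$, $K$, $\beta$ and $E_k$, but not those of $\varphi_i$, $g_1$, $g_2$ and $g_3$. The proof is otherwise unchanged. ■

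**REMARK 3.3** *For $n=2$ the boundary values can be made Lipschitz by passing to a subdomain whose boundary is tangent to $\{t=0\}$, a device used in [DF]. Put $Y(t)=c\int_0^t\sup_{|y|\le1}|\nabla u(\tilde t,y)|\,d\tilde t$, with $c>0$ so small that $|Y|<1/2$. Then $\{|t|<1,\ |y-Y(t)|<1/2\}$ is a Lipschitz domain containing the origin. Since $\partial_yu$ is bounded, $u$ is Lipschitz along its boundary.*

## 4 The Scalar Case

For a single equation, the derivative $\partial_iu$ can be composed with a monotone function before it is used as a test function. This allows a much weaker bound than (1.1), namely

$$D^2f(P)\le M(1+|P|)^{-\kappa},\qquad0<\kappa\le1/2.\tag{4.1}$$

**THEOREM 4.1** *Let $N=1$, and let $f$ satisfy Assumption 2.1 and (4.1). Then $\sigma\in W^1_{r,loc}(\Omega;\mathbb R^n)$ for $r=1/(1-\kappa)$. More precisely, for $\Omega'\Subset\Omega$,*

$$\|\nabla\sigma\|_{L^r(\Omega')}\le\frac{c(n)\,M\,\mathcal E^{1/r}}{\kappa\operatorname{dist}(\Omega',\partial\Omega)},\qquad\mathcal E=|\Omega|+\frac{\inf J+c_1|\Omega|}{c_0}.$$

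**THEOREM 4.2** *Let $N=1$, $n\ge2$, $0<\kappa\le1/2$ and $r>1/(1-\kappa)$. Then there are a box $\Omega$, a regular integrand satisfying (4.1) and a Hölder continuous solution $u\in W^1_1(\Omega)$ of $(\mathcal P)$ such that $\sigma\notin W^1_{r,loc}(\Omega;\mathbb R^n)$. In particular, (1.2) may fail for every $\kappa<1/2$.*

**Proof of Theorem 4.1.** Denote the right-hand side of (2.1) by $\mathcal D(u)$. Both $\mathcal D$ and $J$ are Lipschitz on $W^1_1(\Omega)$. Approximating a minimizing sequence, we therefore find $v_k\in C^\infty(\overline\Omega)$ with $\mathcal D(v_k)\to0$ and $J(v_k)\to\inf J$. Choose $\delta_k\downarrow0$ with $\delta_k\int|\nabla v_k|^2\to0$. Put $F_k(P)=f(P)+\delta_k|P|^2/2$, and let $u_k$ minimize $\int F_k(\nabla u)$ in $v_k+\mathring W^1_2(\Omega)$.

Set $H_k=1+|\nabla u_k|$. Minimality and $\operatorname{div}\sigma=0$ give

$$\mathcal D(u_k)\to0,\qquad\delta_k\int_\Omega H_k^2\,dx\to0,\qquad\limsup_{k\to\infty}\int_\Omega H_k\,dx\le\mathcal E.\tag{4.2}$$

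Since $D^2f\le M$, testing the supremum defining $f^*(\sigma)$ with $P+(\sigma-\nabla f(P))/M$ shows that

$$f(P)+f^*(\sigma)-\sigma\cdot P\ge\frac{|\sigma-\nabla f(P)|^2}{2M}.$$

Hence $\sigma_k:=\nabla f(\nabla u_k)\to\sigma$ in $L^2$.

By the difference quotient method, $u_k\in W^2_{2,loc}$, and $w=\partial_iu_k$ solves $\operatorname{div}(D^2F_k(\nabla u_k)\nabla w)=0$. Let $\eta\in C_0^\infty(\Omega)$ equal $1$ on $\Omega'$, with $|\nabla\eta|\le2/\operatorname{dist}(\Omega',\partial\Omega)$. We test with $\eta^2\psi(w)$, where

$$\psi(s)=\int_0^s(1+|\tilde s|)^{\kappa-1}\,d\tilde s.$$

The Cauchy–Schwarz inequality yields

$$\int\eta^2\psi'(w)\,D^2F_k(\nabla w,\nabla w)\,dx\le4\int\frac{\psi(w)^2}{\psi'(w)}\,D^2F_k(\nabla\eta,\nabla\eta)\,dx.$$

Here $\psi'(w)\ge H_k^{\kappa-1}$ and $\psi(w)^2/\psi'(w)\le\kappa^{-2}H_k^{1+\kappa}$. By (4.1),

$$|\partial_i\sigma_k|^2=|D^2f\,\nabla w|^2\le MH_k^{-\kappa}D^2F_k(\nabla w,\nabla w).$$

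Combining these facts and summing over $i$, we get

$$\int_{\Omega'}H_k^{2\kappa-1}|\nabla\sigma_k|^2\,dx\le\frac{4nM}{\kappa^2}\|\nabla\eta\|_\infty^2\int_\Omega\big(MH_k+\delta_kH_k^2\big)\,dx.$$

Since $(1-2\kappa)r/2=1-r/2$, Hölder's inequality gives

$$\int_{\Omega'}|\nabla\sigma_k|^r\,dx\le\Big(\int_{\Omega'}H_k^{2\kappa-1}|\nabla\sigma_k|^2\,dx\Big)^{r/2}\Big(\int_\Omega H_k\,dx\Big)^{1-r/2}.$$

As $r>1$, the theorem follows from (4.2) and weak lower semicontinuity. ■

**Proof of Theorem 4.2.** Write $x=(t,y,x_3,\dots,x_n)$ and $P=(U,p)\in\mathbb R\times\mathbb R^{n-1}$. On $C=\{U\ge1,\ |p|\le1\}$ consider

$$g(P)=|p|^2U^{-\kappa}.$$

Its Hessian is positive definite for $p\ne0$. Indeed, the determinant in the variables $(U,|p|)$ is $2\kappa(1-\kappa)|p|^2U^{-2\kappa-2}$, and $D_p^2g=2U^{-\kappa}$.

*The solution.* For $\beta>0$ put $\nu=\beta+\kappa(1-\beta)$. Choose $\beta$ so small that

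$$(1-\nu)r\ge1,\qquad m:=\frac{2\beta}{\kappa(1+\nu)-2\beta(1-\kappa)}>0.$$

Let

$$u=\operatorname{sgn}(t)\,|t|^\beta y^{-m}\quad\text{on }\Omega=(-t_0,t_0)\times(1,2)^{n-1}.$$

This function is Hölder continuous and lies in $W^1_1$. For small $t_0$, the set $S=\nabla u(\overline\Omega\setminus\{t=0\})$ is a closed subset of $\mathbb R^n$ contained in $C\cap\{p\ne0\}$. The non-zero components of $\tau=\nabla g(\nabla u)$ are

$$\tau_t=-\kappa m^2\beta^{-1-\kappa}|t|^{1+\nu}y^{-m(1-\kappa)-2},\qquad\tau_y=-2m\beta^{-\kappa}\operatorname{sgn}(t)\,|t|^\nu y^{-m(1-\kappa)-1}.$$

For $t\neq0$, the equation $\operatorname{div}\tau=0$ reduces to $\kappa m(1+\nu)=2\beta(m(1-\kappa)+1)$, which is the definition of $m$. Since $\tau$ is continuous, it is divergence free in $\Omega$. On the other hand, $|\partial_t\tau_y|$ is comparable to $|t|^{\nu-1}$, which is not in $L^r_{loc}$.

It suffices to extend $g$ from $C$ to a smooth convex Lipschitz function $\tilde g$ satisfying (4.1). Lemma 2.4, applied to $\tilde g+\Gamma$, then gives after normalization a regular integrand with dual solution $\tau+\text{const}$. We extend $U^\kappa$ and the quotient $|p|^2/\rho$ separately.

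*Extension of $U^\kappa$.* Let $\rho_0$ be smooth, increasing and concave on $\mathbb R$, equal to $U^\kappa$ for $U\ge1$ and affine for $U\le0$. Let $d(p)\ge0$ be smooth, convex and radial, with $d=0$ for $|p|\le1$ and $d=|p|-2$ for $|p|\ge3$. With an even mollifier $\phi$ supported in $(-1,1)$, put

$$\Lambda(U,d)=\int\rho_0(U+sd)\,\phi(s)\,ds,\qquad\rho(P)=\Lambda(U,d(p)).$$

The function $\Lambda$ is concave and even in $d$, hence non-increasing in $d\ge0$. So $\rho$ is concave. It is also smooth and Lipschitz, and it equals $U^\kappa$ on $C$.

If $|U|\ge2d$, then $|D^2\Lambda|\le c(1+|U|)^{\kappa-2}$ and $|\partial_d\Lambda|\le cd(1+|U|)^{\kappa-2}$. If $|U|\le2d$, then $|\partial_d\Lambda|\le c$, and $|D^2\Lambda|\le c/(1+d)$ because $\rho_0''\in L^1\cap L^\infty$. We also have $|D^2d|\le c/(1+|p|)$ and $|\rho-\rho_0(U)|\le c|p|$. It follows that

$$|D^2\rho|\le\frac c{1+|P|},\qquad1+|p|+|\rho|\ge c^{-1}(1+|P|)^\kappa.\tag{4.3}$$

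*Extension of the quotient.* The convex body

$$K=\{(a,b)\in\mathbb R^{n-1}\times\mathbb R:\ b+|a|^2/4+\theta(-b-1)\le0\}$$

lies in $\{b\le0\}$ and has a smooth, positively curved boundary. Its support function $h_K(p,\rho)$ is therefore smooth away from $0$. It equals $|p|^2/\rho$ if $\rho>0$ and $|p|\le\rho$.

Let $l$ be a linear function with gradient in $\operatorname{int}K$. Let $\Theta$ be smooth and convex, constant near $0$, with $\Theta(s)=s$ for $s\ge\epsilon$. For small $\epsilon>0$, the function $G=l+\Theta(h_K-l)$ is smooth and convex and equals $h_K$ outside $B_{1/2}$. Moreover, $\nabla G\in K$, so $\partial_\rho G\le0$, and $D^2G\le c/(1+|p|+|\rho|)$.

Consequently $\tilde g(P)=G(p,\rho(P))$ is smooth, convex and Lipschitz, and it equals $g$ on $C$. By (4.3) it satisfies (4.1). ■

## References

[BGS] Beck, L., Gmeineder, F., Schäffner, M., Non-uniformly elliptic variational problems on BV. arXiv:2601.23195 (2026).

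[BS] Beck, L., Schmidt, T., Convex duality and uniqueness for BV-minimizers. J. Funct. Anal. 268 (2015), 3061–3107.

[Bi] Bildhauer, M., A note on degenerate variational problems with linear growth. Z. Anal. Anwendungen 20 (2001), 589–598. Numbering as in Preprint No. 30, Universität des Saarlandes.

[BF] Bildhauer, M., Fuchs, M., Regularity for dual solutions and for weak cluster points of minimizing sequences of variational problems with linear growth. Zap. Nauchn. Sem. POMI 259 (1999), 46–66.

[DF] De Filippis, C., Necessity of Ladyzhenskaya & Ural'tseva's sufficient conditions in nonuniform ellipticity. arXiv:2608.30898 (2026).

[ET] Ekeland, I., Temam, R., Convex analysis and variational problems. North-Holland, Amsterdam 1976.

[Ga] Gårding inequalities, uniqueness and full regularity for small data. Preprint, arXiv:2612.29790 (2026).

[Gi] Giaquinta, M., Growth conditions and regularity, a counterexample. Manuscripta Math. 59 (1987), 245–248.

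[Gm] Gmeineder, F., The sharp ellipticity threshold for $W^{1,1}$-regularity. arXiv:2609.29826 (2026).

[Ma] Marcellini, P., Regularity of minimizers of integrals of the calculus of variations with non standard growth conditions. Arch. Rat. Mech. Anal. 105 (1989), 267–284.

[MS] Mooney, C., Savin, O., Some singular minimizers in low dimensions in the calculus of variations. Arch. Rat. Mech. Anal. 221 (2016), 1–22.

[Se] Seregin, G., Differential properties of solutions of variational problems for functionals with linear growth. Probl. Mat. Anal. 11 (1990), 51–79. English translation: J. Soviet Math. 64 (1993).

[SY] Šverák, V., Yan, X., A singular minimizer of a smooth strongly convex functional in three dimensions. Calc. Var. Partial Differential Equations 10 (2000), 213–221.
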